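\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vep}{\varepsilon}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{defn}{\bf Definition}
\newtheorem{rem}{\bf Remark}

\title{\LARGE\bf Practical stabilization of perturbed integrator chains
under measurement noise:\\ which bounds must be known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a chain of $r\ge2$ integrators whose perturbation and positive input gain are measurable functions of time with unknown bounds. If the state is measured exactly, a single controller stabilizes all such chains without overestimating the ultimate control amplitude. We prove that an arbitrarily small worst-case measurement noise makes this impossible: no causal controller, even one measuring the whole state, can both keep all trajectories bounded and avoid overestimation. We then give necessary and sufficient conditions on the prior knowledge of the input gain for three objectives without overestimation: boundedness, practical stabilization from the state, and practical regulation of the output from the output alone. For output feedback, we also determine the best worst-case ultimate accuracy, up to a factor depending only on $r$. It is $N(R/\eta)^{r-1}$, where $N$ is the noise bound, $R$ is the ratio of the bounds on the input gain, and $\eta\in(0,1]$ is the relative overestimation allowed. An adaptive controller attains it knowing $N$ and $R$, but neither the size of the perturbation nor that of the input gain.
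\end{abstract}

\section{Introduction}

Higher Order Sliding Mode Control (HOSMC) reduces the regulation of an uncertain system of relative degree $r$ to that of the equation $z_1^{(r)}=\varphi(t)+\gamma(t)u$, where $|\varphi|\le\bar\varphi$ and $0<\gamma_m\le\gamma\le\gamma_M$. When the three bounds are known, Levant's homogeneous controllers and differentiators give finite time convergence from the output $z_1$ alone. Under a measurement noise of size $N$, they give an output error proportional to $N$ \cite{Levant2003,Levant2005}. Finite differences can replace the differentiator \cite{Levant2007}.

Adaptive sliding mode control aims at dispensing with the bounds while keeping the control amplitude close to the one really needed \cite{Plestan}. Chitour, Harmouche and Laghrouche \cite{CHL} showed that, at any order and with no bound known, the state can be confined eventually to a neighborhood of the origin chosen in advance. Their control is ultimately bounded in terms of $\bar\varphi$ and $\gamma_m$. This barrier function approach has been developed in \cite{Obeid,LHCOF,COLF}. Prescribed accuracy under unknown bounds is also provided by funnel control \cite{BIR} and, for time-varying input coefficients with unknown bounds, by the deadzone-adapted controllers of \cite{KAK}. The higher order results of \cite{CHL,LHCOF,COLF,KAK} assume exact measurements. For relative degree one, noise has long been accommodated \cite{IR}. One may therefore expect that noise only puts a floor under the size of the neighborhood.

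In this paper, we show that this expectation is wrong for every $r\ge2$. Under any positive noise level, a controller which keeps the state bounded for all values of the bounds must overestimate without limit: its ultimate amplitude takes arbitrarily large values on trajectories with $\varphi\equiv0$. This holds for every well-posed causal controller, even if the whole state is measured. It raises the question, classical for linear time-invariant plants \cite{Martensson}, of what has to be known in advance. Theorem~\ref{th:main} answers it by three necessary and sufficient conditions, which involve only the input gain. Theorems~\ref{th:lower} and~\ref{th:upper} give, for output feedback, the order of the best accuracy of each coordinate as a function of the noise, the bounds and the overestimation allowed. All statements are worst-case ones over measurable perturbations and noises. They concern the ultimate behavior, and our controllers use a bound on the noise.

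The closest lower bounds known to us concern differentiation under noise \cite{LLY,SH} and control under sampling \cite{SA,ZAFH}. They compare two signals which produce the same measurements, and we borrow this device. The obstruction found here is larger than the estimation error. Since the input gain may be high, the controller has to brake in small increments and wait for the effect of each one to emerge from the noise. If the gain is in fact low, the output travels far in the meantime. If the controller brakes harder, a short rise of the gain reverses and doubles the motion before it can be seen.

Section II contains the problem, the results and their proofs. Section III treats examples and limiting cases, and Section IV concludes.

\section{Higher Order Sliding Mode Controllers under Noise}

Consider the perturbed chain of integrators
\begin{equation}\label{sys}
\dot z_i=z_{i+1}\quad(1\le i<r),\qquad \dot z_r=\varphi(t)+\gamma(t)u,
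\end{equation}
where $\varphi$ and $\gamma$ are measurable and
\begin{equation}\label{bounds}
|\varphi(t)|\le\bar\varphi,\qquad 0<\gamma_m\le\gamma(t)\le\gamma_M .
\end{equation}
The controller receives either $y=z+n$ (\emph{state measurement}) or $y=z_1+n$ (\emph{output measurement}). The noise $n$ is measurable and $|n(t)|\le N$ for all $t$.

We use $|\cdot|$ for the maximum norm and set $x_\pm=\max(\pm x,0)$. Upper limits are taken as $t\to\infty$, and for $u$ they are essential upper limits. The symbols $c_r,C_r$ denote positive constants which depend only on $r$ and may change from line to line.

\begin{defn}
A \emph{controller} is a set $\mathcal C$ of pairs of signals $(y,u)$, each pair being defined on a bounded interval $[0,t)$. A \emph{trajectory} on $[0,T)$, $0<T\le\infty$, is a solution $(z,u,\varphi,\gamma)$ of \eqref{sys} with $u$ locally integrable, together with a noise $n$, such that $(y,u)|_{[0,t)}\in\mathcal C$ for $0<t<T$. The controller is \emph{complete} for given bounds if the following two conditions hold.
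\begin{itemize}
\item Every initial state and every $(\varphi,\gamma,n)$ obeying the bounds give at least one trajectory on $\R_+$.
\item Every trajectory on a bounded interval which obeys the bounds extends to $\R_+$, for every extension of $(\varphi,\gamma,n)$ obeying the bounds.
\end{itemize}
\end{defn}

This covers time-varying, dynamic, hybrid and infinite-dimensional causal laws, as well as discontinuous ones with Filippov solutions. Completeness only says that solutions exist and do not cease to exist in finite time. It implies that $z(T)$ is defined for a trajectory on $[0,T)$, $T<\infty$. An output controller is a particular state controller.

\begin{rem}\label{rem:hide}
Take a trajectory with $n=0$ on $[t',t'')$. Keep $u$, change $(\varphi,\gamma)$ on $[t',t'')$, and let $\tilde z$ be the new solution of \eqref{sys}. Suppose that the measured coordinates of $z$ and $\tilde z$ differ by at most $N$ on $[t',t'')$. Taking their difference as the noise leaves $y$ unchanged, so we obtain a trajectory on $[0,t'')$. We say that the modification \emph{can be hidden}.
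\end{rem}

The prior knowledge of the designer is a nonempty family $\G$ of compact intervals of $(0,\infty)$, known to contain $[\gamma_m,\gamma_M]$. Nothing is known about $\bar\varphi$. In \cite{CHL}, $\G$ consists of all intervals.

\begin{defn}
A \emph{$\G$-controller} is a controller which, for every $\bar\varphi\ge0$ and every $[\gamma_m,\gamma_M]\in\G$, is complete and keeps $z$ bounded along each trajectory on $\R_+$. A property of a $\G$-controller is required to hold along all these trajectories.
\end{defn}

As in \cite[Lemma 1]{CHL} and \cite[Lemma 1]{LHCOF}, we assess overestimation on the ultimate amplitude of $u$. The amplitude needed to hold $z$ at the origin is
\[
\rho:=\sup_{t\ge0}|\varphi(t)|/\gamma(t)\le\bar\varphi/\gamma_m .
\]
Given a tolerance $\eta\in(0,1]$ and a floor $K_0>0$, both as small as desired, our controllers will satisfy
\begin{equation}\label{strong}
|u(t)|\le\max\big(K_0,(1+\eta)\rho\big)\quad\text{for all large }t .
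\end{equation}
Our negative results exclude the much weaker property that, for some constant $P$,
\begin{equation}\label{weak}
\limsup|u|<P\quad\text{along every trajectory with }\varphi\equiv0 .
\end{equation}
Any bound on $\limsup|u|$ by a finite function of $\rho$, or of $\bar\varphi/\gamma_m$, implies \eqref{weak}.

\subsection{Necessary and sufficient prior knowledge}

For $g>0$, set
\[
\chi(g):=\sup\Big(\{1\}\cup\big\{g/\gamma_m\ :\ g\in[\gamma_m,\gamma_M]\in\G\big\}\Big)\in[1,\infty].
\]
Thus an input gain which has once taken the value $g$ is known never to fall below $g/\chi(g)$. Note that $\sup\chi=\sup_{\G}\gamma_M/\gamma_m$.

\begin{theorem}\label{th:main}
Let $r\ge2$, $\eta\in(0,1]$ and $K_0>0$.
\begin{itemize}
\item[$(i)$] For any $N>0$ and either measurement, there is a $\G$-controller satisfying \eqref{strong} if and only if $\chi$ is finite everywhere.
\item[$(ii)$] For state measurement, there are, for every $\vep>0$, a noise level $N>0$ and a $\G$-controller satisfying \eqref{strong} and $\limsup|z|\le\vep$ if and only if $\chi$ is bounded on $(0,1]$.
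\item[$(iii)$] For output measurement, there are, for every $\vep>0$, a noise level $N>0$ and a $\G$-controller satisfying \eqref{strong} and $\limsup|z_1|\le\vep$ if and only if $\chi$ is bounded.
\end{itemize}
When the condition on $\chi$ fails, no such controller exists for any $N>0$ and any finite $\vep$, even if \eqref{strong} is replaced by \eqref{weak}. In $(iii)$, none exists even if no condition is put on $u$.
\end{theorem}

Item $(iii)$ has the following quantitative form, in which the controller may know all the bounds.

\begin{theorem}\label{th:lower}
Let $r\ge2$, $1\le i\le r$, $N>0$, $\bar\varphi>0$ and $\eta\in(0,\infty]$. Set $R=\gamma_M/\gamma_m$ and $Q=R\max(1,1/\eta)$. Consider an output controller which is complete for these bounds and whose trajectories all satisfy
\[
\limsup|z_i|\le\vep,\qquad \limsup|u|\le(1+\eta)\bar\varphi/\gamma_m ,
\]
the second condition being void if $\eta=\infty$. Then
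\begin{equation}\label{lower}
\vep\ge c_r\,Q^{r-i}\,N\,(R\bar\varphi/N)^{(i-1)/r}.
\end{equation}
\end{theorem}

\subsection{Adaptive output feedback controller}\label{sec:ctrl}

Assume that $r\ge2$, $N>0$ and that $\chi$ is finite everywhere. Fix $\eta\in(0,1]$ and $K_0>0$, and put $\theta=1+\eta/3$ and $b=2^{r+8}r$. The controller adapts an amplitude $K$ and a sampling period $\mu$. We write $\nabla$ for the backward difference of a sequence.

\emph{Initialization.} For $j=0,1,\dots$, set $\mu=2^j$ and apply $u=2^jK_0$ during $r$ periods. Stop at the first $j$ for which the $r+1$ corresponding samples satisfy $|\nabla^ry|>2^{r+1+j}N$. Start the first epoch with this $\mu$ and with $K=K_0$.

\emph{Control during an epoch.} Let $t_0$ be the starting time of the epoch, $t_k=t_0+k\mu$ and $y_k=y(t_k)$. Define
\begin{equation}\label{param}
q=\Big\lceil\frac{2^{r+8}b}{\eta}\,\chi\Big(\frac{N}{2K\mu^r}\Big)\Big\rceil,\qquad B=bq^{r-1}N,\qquad L=2r^2q .
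\end{equation}
For $k\ge r-1$, set
\[
e^j_k=(1+q\nabla)^jy_k\quad(0\le j<r),\qquad \sigma_k=e_k^{r-1},\qquad W_k=\max_{0\le j<r}|e^j_k|,
\]
and apply on $[t_k,t_{k+1})$ the control
\begin{equation}\label{law}
u=-Ka_k\operatorname{sgn}(\sigma_k),\qquad a_k=\max(1,|\sigma_k|/B),
\end{equation}
with $\operatorname{sgn}(0)=0$. For $k<r-1$, take $u=0$ and $a_k=1$.

\emph{Prediction test.} For $k\ge r$, let $\Pi_k$ be the polynomial of degree less than $r$ which interpolates $y$ at $t_{k-r},\dots,t_{k-1}$. At time $t_k$, check that
\begin{equation}\label{pred}
\sup_{[t_{k-1},t_k]}|y-\Pi_k|\le2^{r+1}N\max(a_{k-r},\dots,a_{k-1}).
\end{equation}
If this fails, halve $\mu$ and start a new epoch. This test is the only use of $y$ between samples.

\emph{Decay test.} Split the indices $k\ge r-1$ into consecutive blocks of length $L$, numbered $J=0,1,\dots$, and let $\Omega_J$ be the maximum of $W_k$ on block $J$. At the last instant of each block $J\ge2$, provided that \eqref{pred} holds, check that
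\begin{equation}\label{decay}
\Omega_J\le\tfrac12\max(\Omega_{J-2},B).
\end{equation}
If this fails, multiply $K$ by $\theta$ and start a new epoch.

\begin{theorem}\label{th:upper}
Let $r\ge2$, $N>0$, $\eta\in(0,1]$, $K_0>0$, and let $\chi$ be finite everywhere. The above law is a $\G$-controller for output measurement. It satisfies \eqref{strong}, and each trajectory has finitely many epochs. If moreover $\chi\le R$, then for $1\le i\le r$
\begin{equation}\label{upper}
\limsup|z_i|\le C_r\,(R/\eta)^{r-i}\,N\,\big(\gamma_M\max(K_0,\rho)/N\big)^{(i-1)/r}.
\end{equation}
\end{theorem}

\begin{rem}
Suppose that $\gamma_M/\gamma_m=R$ and $\bar\varphi/\gamma_m\ge K_0$. Then $\gamma_M\max(K_0,\rho)\le R\bar\varphi$, so \eqref{upper} matches \eqref{lower} for all coordinates at once. For $\eta>1$, one uses the controller with $\eta=1$. Hence the best output accuracy is of order $NQ^{r-1}$. Beyond twice the minimal amplitude, more control improves it by a constant factor at most. With no overestimation at all, Theorem~\ref{th:lower} applies for every $\eta>0$, and no finite accuracy can be guaranteed. The right-hand side of \eqref{lower} is $Q^{r-i}$ times the order of the best differentiation error for signals with $|z_1^{(r)}|\le R\bar\varphi$ \cite{LLY}.
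\end{rem}

\begin{rem}
Finite differences with a variable step were used for HOSMC in \cite{Levant2007}, and a step selected from the data is used for differentiation in \cite{SH}. Discarding a tuning when a predicted decay fails goes back to switching adaptive control \cite{FB}. The point of the present design is that each test certifies an inequality on the unknown plant, so that both parameters can be updated monotonically.
\end{rem}

\subsection{Proof of Theorem \ref{th:lower}}

All the negative results rest on the following lemma.

\begin{lemma}\label{lem:double}
Let $z$ solve \eqref{sys} on an interval $[t_0,t_1]$ of length $\ell$, with $0<V/2\le z_r\le2V$. Then
\begin{equation}\label{travel}
\max_{[t_0,t_1]}|z_i|\ge\frac V2\Big(\frac{\ell}{2r}\Big)^{r-i},\qquad 1\le i<r .
\end{equation}
Assume also that $z_r(t_0)=V$ and $z_r(t_1)=V/2$, and let $p\ge1$ be an integer. Then there is an interval $[t',t'']\subset[t_0,t_1]$ with the following property. The curve $\tilde z$ which starts from $z(t')$ and is obtained by multiplying $\dot z_r$ by $8p+1$ wherever it is negative satisfies
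\begin{equation}\label{flip}
\tilde z_r(t'')\le-2V,\qquad |\tilde z_i-z_i|\le4V(\ell/p)^{r-i}\ \text{ on }[t',t''],\quad 1\le i\le r .
\end{equation}
\end{lemma}

\begin{proof}
Let $k=r-i$. The $k$-th difference of $z_i$ with step $\ell/k$ is at least $(\ell/k)^kV/2$ and at most $2^k\max|z_i|$. This gives \eqref{travel}.

Next, $\int_{t_0}^{t_1}(\dot z_r)_-\ge V/2$. Hence some interval $[t',t'']$ of length at most $\ell/p$ has $\int_{t'}^{t''}(\dot z_r)_-=V/(2p)$. On this interval, $z_r-\tilde z_r=8p\int_{t'}^t(\dot z_r)_-$ increases from $0$ to $4V$. Since $z_r\le2V$, we get $\tilde z_r(t'')\le-2V$. The other estimates follow by integration.
\end{proof}

We now prove the theorem. All trajectories considered obey the given bounds. Fix $\vep'>\vep$ and set
\[
h=\big(N/(R\bar\varphi)\big)^{1/r},\qquad V_0=Nh^{1-r}/4=R\bar\varphi h/4 .
\]
It suffices to show that $\vep'\ge c_rQ^{r-i}Nh^{1-i}$.

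The function $v\mapsto(\gamma_Mv+\bar\varphi)/(\gamma_mv-\bar\varphi)$ decreases to $R$ on $(\bar\varphi/\gamma_m,\infty)$. For finite $\eta$, its value at $(1+\eta)\bar\varphi/\gamma_m$ is $R+(R+1)/\eta>Q$. We can thus choose $K'>(1+\eta)\bar\varphi/\gamma_m$, or $K'=\infty$ if $\eta=\infty$, such that
\begin{equation}\label{ratio}
\gamma_Mv+\bar\varphi\ge Q(\gamma_mv-\bar\varphi)\quad\text{for all real }v\text{ with }\bar\varphi/\gamma_m<v\le K'.
\end{equation}

\emph{Step 1: from ultimate bounds to permanent ones.} We claim that some trajectory on a bounded interval $[0,T_0)$ is such that all its extensions satisfy
\begin{equation}\label{lock}
|z_i(t)|\le\vep',\qquad |u(t)|\le K'\qquad\text{for a.e. }t\ge T_0 .
\end{equation}
Otherwise, each trajectory on a bounded interval has an extension to a bounded interval which violates one of these inequalities on the added part. By completeness, the added part can be taken of length at least one. Iterating gives a trajectory on $\R_+$ which violates one of them at arbitrarily large times, contrary to the hypothesis. (This is the locking argument of inductive inference \cite{BB}.) From now on we only consider extensions of this trajectory.

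\emph{Step 2: creating a motion.} Continue from $T_0$ with $(\varphi,\gamma,n)=(\bar\varphi,\gamma_m,0)$. Replacing $\bar\varphi$ by $-\bar\varphi$ during a time $h$ changes $z_1$ by at most $2\bar\varphi h^r/r!\le N$, so it can be hidden. It changes the final value of $z_i$ by at least $2\bar\varphi h^{r-i+1}/r!$. By \eqref{lock}, $\vep'\ge Nh^{1-i}/(R\,r!)$. Since $R\le Q$, this proves the theorem when $Q<9$.

Along the same continuation, $z_r$ does not tend to $+\infty$, because $z_i$ is bounded. So $z_r$ increases by less than $\bar\varphi h/2$ over some interval $[t',t'+h]$ with $t'\ge T_0$, and there $\gamma_m\int u_-\ge\bar\varphi h/2$. From time $t'$ on, take $\varphi=-\bar\varphi$, and take $\gamma=\gamma_M$ wherever $u<0$. The difference
\[
z_r(t)-\tilde z_r(t)=\int_{t'}^t\big(2\bar\varphi+(R-1)\gamma_mu_-\big)
\]
is increasing and reaches $R\bar\varphi h/2=2V_0$ at some $t''\le t'+h$. Until then $|z_1-\tilde z_1|\le2V_0h^{r-1}\le N$, so the modification can be hidden. One of the two trajectories has $|z_r(t'')|\ge V_0$. This proves the theorem when $i=r$.

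\emph{Step 3: doubling the motion.} Let $Q\ge9$ and $i<r$. Put $p=\lfloor Q/9\rfloor$, so that $8p+1\le Q\le18p$. Assume for a contradiction that
\begin{equation}\label{absurd}
\vep'\le\frac{V_0}2\Big(\frac{ph}{2r}\Big)^{r-i}.
\end{equation}
Take an extension ending at a time $t_0$ with $|z_r(t_0)|=V\ge V_0$. We treat the case $z_r(t_0)=V$; in the other case all signs are reversed, including that of $\varphi$. Continue with $(\bar\varphi,\gamma_m,0)$ until the first time $t_1$ at which $z_r\in\{V/2,2V\}$. By \eqref{travel}, \eqref{lock} and \eqref{absurd}, this time is finite and
\begin{equation}\label{duration}
\ell:=t_1-t_0\le ph\,(V_0/V)^{1/(r-i)}\le ph\,(V_0/V)^{1/(r-1)} .
\end{equation}
If $z_r(t_1)=V/2$, apply the modification of Lemma~\ref{lem:double}. It is compatible with \eqref{bounds}. Indeed, $\bar\varphi/\gamma_m<-u\le K'$ a.e. where $\dot z_r<0$. By \eqref{ratio}, moving $(\varphi,\gamma)$ along the segment from $(\bar\varphi,\gamma_m)$ to $(-\bar\varphi,\gamma_M)$ then multiplies $\dot z_r$ by any desired factor in $[1,Q]$. The modification can also be hidden, since \eqref{flip} and \eqref{duration} give $|\tilde z_1-z_1|\le4V_0h^{r-1}=N$.

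In either case we obtain an extension which ends with $|z_r|\ge2V$, and the added time is bounded by \eqref{duration}. Starting from Step 2, iterate this construction. The added times are dominated by a convergent geometric series. The result is a trajectory on a bounded interval along which $z_r$ is unbounded, which contradicts completeness. Hence \eqref{absurd} is false, and $\vep'>\frac18\big(Q/(36r)\big)^{r-i}Nh^{1-i}$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:upper}}

Fix a trajectory and put $M=\gamma_M(K+\rho)$, where $K$ is the current amplitude. If $|u|\le aK$ with $a\ge1$, then $|\dot z_r|\le aM$. We shall use the formulas
\begin{align}
\nabla^rz_1(t_k)&=\int_{[0,\mu]^r}\dot z_r(t_k-s_1-\dots-s_r)\,ds,\label{spline}\\
\Pi_k(t_{k-1}+s\mu)&=\sum_{j=0}^{r-1}\frac{s(s+1)\cdots(s+j-1)}{j!}\,\nabla^jy_{k-1}.\label{newton}
\end{align}

\begin{lemma}\label{lem:inv}
The initialization terminates, and $M\mu^r\ge N$ in every epoch.
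\end{lemma}

\begin{proof}
By \eqref{spline}, for large $j$ the $j$-th trial gives $|\nabla^ry|\ge\gamma_m(2^jK_0-\rho)2^{jr}-2^rN$, which eventually exceeds $2^{r+1+j}N$. When the initialization stops, $2^{r+1+j}N<2^jM\mu^r+2^rN$, so $M\mu^r\ge N$.

Increasing $K$ preserves this inequality. Now suppose that \eqref{pred} fails, and let $a$ be the maximum appearing there. By the remainder formula for polynomial interpolation, the contribution of $z_1$ to $y-\Pi_k$ on $[t_{k-1},t_k]$ is at most $aM\mu^r$ in modulus. The coefficients in \eqref{newton} lie in $[0,1]$ for $s\in[0,1]$, so the contribution of the noise is at most $N+\sum_{j<r}2^jN=2^rN$. Thus $2^{r+1}Na<aM\mu^r+2^rN$. This gives $M\mu^r>2^rN$, and the inequality survives the halving of $\mu$.
\end{proof}

\begin{lemma}\label{lem:decay}
The decay test does not fail in an epoch with $K\ge\theta\rho$.
\end{lemma}

\begin{proof}
Put $m=\gamma_m(K-\rho)$ and $g=N/(2K\mu^r)$. Lemma~\ref{lem:inv} gives $\gamma_M\ge g$. So either $\gamma_m>g$ or $g\in[\gamma_m,\gamma_M]$, and in both cases $\gamma_m\ge g/\chi(g)$. Since $K-\rho\ge\eta K/4$, we obtain from \eqref{param}
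\begin{equation}\label{margin}
m\mu^r\ge\frac{\eta N}{8\chi(g)}\ge\frac{2^{r+5}bN}{q}.
\end{equation}

We record two identities. First, for $j<r-1$,
\begin{equation}\label{convex}
e^j_k=\frac{q\,e^j_{k-1}+e^{j+1}_k}{1+q},\qquad\text{whence}\quad W_k\le\max(W_{k-1},|\sigma_k|).
\end{equation}
Second, the polynomial $(X-1)\big(X^{r-1}-(X-1)^{r-1}\big)$ has degree less than $r$, and the moduli of its coefficients add up to at most $2^r$. Substituting $X=1+q\nabla$ and dividing by $q$ gives
\begin{equation}\label{incr}
\nabla\sigma_k=q^{r-1}\nabla^ry_k+w_k,\qquad |w_k|\le2^rW_k/q .
\end{equation}

Consider the decay test at the end of block $J$. All prediction tests of the epoch have been passed up to that instant. Let $k_0$ be the last index of block $J-2$ and $\Omega=\max(\Omega_{J-2},B)$. We show by induction that $W_k\le2\Omega$ up to the end of block $J$. This is true on block $J-2$. Let $k>k_0$ and assume it up to $k-1$.

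Since $y_k-\Pi_k(t_k)=\nabla^ry_k$, the test \eqref{pred} gives $q^{r-1}|\nabla^ry_k|\le2^{r+2}\Omega/b$. By \eqref{convex}, $W_k\le2\Omega+|\nabla\sigma_k|$. Inserting both bounds into \eqref{incr} and using $q\ge b=2^{r+8}r$, we get
\begin{equation}\label{step}
|\nabla\sigma_k|\le\frac{2^{r+4}\Omega}{b}=\frac{\Omega}{16r},\qquad |w_k|\le\frac{3\cdot2^r\Omega}{q}.
\end{equation}
Put $\nu_k=q^{r-1}\nabla^{r-1}n(t_k)$, so that $|\nu_k|\le2^{r-1}\Omega/b\le\Omega/32$. Suppose that $\sigma_{k-r},\dots,\sigma_{k-1}$ are all at least $\Omega/8$. Then \eqref{law} gives $\dot z_r\le-m\Omega/(8B)$ a.e. on $[t_{k-r},t_k]$. By \eqref{spline} and \eqref{margin}, $q^{r-1}\nabla^rz_1(t_k)\le-2^{r+2}\Omega/q$. With \eqref{incr} and \eqref{step}, this yields
\begin{equation}\label{descent}
\min(\sigma_{k-r},\dots,\sigma_{k-1})\ge\Omega/8\quad\Longrightarrow\quad\nabla(\sigma-\nu)_k\le-\Omega/q .
\end{equation}
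The estimates \eqref{step} and \eqref{descent} hold equally at all indices in $(k_0,k]$.

Suppose that $\sigma_k\ge\Omega/8$, and let $\kappa\ge k_0$ be the smallest index such that $\sigma_\kappa,\dots,\sigma_k\ge\Omega/8$. Use \eqref{step} up to the index $\kappa+r-1$ and \eqref{descent} afterwards. If $\kappa>k_0$, then $\sigma_{\kappa-1}<\Omega/8$, and we find
\[
\sigma_k\le\frac\Omega8+r\,\frac{\Omega}{16r}+\frac{\Omega}{16}=\frac\Omega4 .
\]
If $\kappa=k_0$, we find
\[
\sigma_k\le\frac{9\Omega}8-(k-k_0-r+1)_+\,\frac\Omega q .
\]
The same reasoning applies to $-\sigma$. So $|\sigma_k|\le2\Omega$, and \eqref{convex} closes the induction. Moreover, $|\sigma_k|\le\Omega/4$ for $k\ge k_0+r+q$.

Finally, suppose that $|e^{j+1}_k|\le\beta$ for $k\ge k'\ge k_0$. By \eqref{convex}, $|e^j_k|\le\beta+2\Omega\big(q/(1+q)\big)^{k-k'}$. Since $\big(q/(1+q)\big)^q\le1/2$, this is at most $\beta+\Omega/(4r)$ for $k\ge k'+(r+3)q$. Applying this $r-1$ times gives $W_k\le\Omega/2$ as soon as $k-k_0\ge r+q+(r-1)(r+3)q$. The last number is at most $L$, so the bound holds on all of block $J$. This is \eqref{decay}.
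\end{proof}

By Lemma~\ref{lem:decay}, $K$ is increased only when $K<\theta\rho$. As $\theta^2\le1+\eta$, we always have
\begin{equation}\label{Kbound}
K\le\max\big(K_0,(1+\eta)\rho\big).
\end{equation}
Hence $M$ is bounded, and Lemma~\ref{lem:inv} bounds $\mu$ from below. There are therefore finitely many epochs, the sampling instants do not accumulate, and the controller is complete.

In the last epoch all tests are passed. By \eqref{decay}, $W_k\le B$ for large $k$. Then $a_k=1$ and $|u|\le K$, which proves \eqref{strong}.

To estimate the state, we use the following inequality, valid on any interval of length $h$ and for any polynomial $\Pi$ of degree less than $r$:
\begin{equation}\label{interp}
\max|z_i-\Pi^{(i-1)}|\le C_rh^{1-i}\big(\max|z_1-\Pi|+h^{r-1}\operatorname{osc}z_r\big).
\end{equation}
Here $\operatorname{osc}$ denotes the oscillation on the interval. To see this, replace $z_1$ by its Taylor polynomial of degree $r-1$, which changes $z_i$ by at most $h^{r-i}\operatorname{osc}z_r$. Then use the equivalence of norms on polynomials of degree less than $r$.

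For large $k$ and $j<r$, we have $|(q\nabla)^jy_k|\le2^jW_k\le2^jB$. Differentiating \eqref{newton} gives $|\Pi_k^{(i-1)}|\le C_rq^{r-i}N\mu^{1-i}$ on $[t_{k-1},t_k]$. On this interval we also have $|\dot z_r|\le M$ and, by \eqref{pred}, $|z_1-\Pi_k|\le(2^{r+1}+1)N$. Apply \eqref{interp} on its subintervals of length $h=(N/M)^{1/r}$, which is at most $\mu$ by Lemma~\ref{lem:inv}. We obtain
\[
\limsup|z_i|\le C_r\,q^{r-i}N(M/N)^{(i-1)/r}.
\]
So $z$ is bounded. If $\chi\le R$, then $q\le C_rR/\eta$. Since $M\le3\gamma_M\max(K_0,\rho)$, \eqref{upper} follows. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}\label{sec:mainproof}

Sufficiency in $(i)$ and $(iii)$ follows from Theorem~\ref{th:upper}. Necessity in $(iii)$ follows from Theorem~\ref{th:lower} with $i=1$ and $\eta=\infty$.

\medskip
\emph{1) Necessity in $(i)$ and $(ii)$.} Fix $N>0$ and a $\G$-controller for state measurement which satisfies \eqref{weak}. Let $[\delta,g]$ be contained in an interval of $\G$. We call \emph{$(\delta,g)$-history} a trajectory on a bounded interval $[0,T)$ such that
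\begin{equation}\label{history}
\varphi=0,\qquad\delta\le\gamma\le g,\qquad(g-\gamma)|u|\le gP\ \text{ a.e.},\qquad z_r(T)\ne0 .
\end{equation}
Histories exist: start with $z_r(0)\ne0$ and take $\gamma=g$ for a short time. The third condition will let us reinterpret a loss of input gain as a bounded perturbation.

\begin{lemma}\label{lem:force}
For every $\vep>0$ there is $\Gamma>1$, depending only on $r,N,P,\vep$, with the following property. If $\delta\le\min(1,g)/\Gamma$, then every $(\delta,g)$-history on $[0,T)$ extends to a $(\delta,g)$-history on some $[0,T')$ with $T'\ge T+1$ and $|z(T')|>\vep$.
\end{lemma}

\begin{proof}
Take $p=\lceil2r\max(1,8\vep/N)\rceil$ and $\Gamma=\max(8p+1,\,128\,rP\vep/N^2)$.

\emph{Step 1: a history can be lengthened by one unit of time.} Continue it on $[T,T+1)$ with $(\varphi,\gamma,n)=(0,g,0)$. If $z_r(T+1)\ne0$, we are done. Otherwise $u$ is bounded, nonzero and of constant sign on some subset of $[T,T+1)$ of positive measure. Lower $\gamma$ on this subset by a small constant. This preserves the inequalities in \eqref{history}, can be hidden, and makes $z_r(T+1)$ nonzero.

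\emph{Step 2: a history extends to one which either (a) ends with $|z|>\vep$, or (b) has $|u|>P$ on a set of positive measure in the added part.} Let the history end at $t_0$ with $z_r(t_0)=V>0$, the other sign being symmetric. Continue it with $(\varphi,\gamma,n)=(0,\delta,0)$. Let $t_1\le\infty$ be the first time after $t_0$ at which $z_r\in\{V/2,2V\}$, and let
\[
t_*=\sup\{t\ge t_0:\ |u|\le P\text{ a.e. on }[t_0,t]\}.
\]
Stopping at any finite $t\in[t_0,\min(t_1,t_*)]$ gives a history. If $|z(t)|>\vep$ at such a time, we have (a). Assume then that $|z|\le\vep$ at all these times. By \eqref{travel}, $\min(t_1,t_*)$ is finite.

If $t_*<t_1$, replace $\gamma$ by $g$ on $[t_*,t_*+\zeta)$. Since $u$ is locally integrable, for small $\zeta>0$ this can be hidden and leaves $z_r(t_*+\zeta)\ne0$. We obtain a history, and (b) holds by the definition of $t_*$.

If $t_1\le t_*$, then $|\dot z_r|\le\delta P$ a.e. on $[t_0,t_1]$, so $\ell:=t_1-t_0\ge V/(2\delta P)$. By \eqref{travel} with $i=r-1$, we get $V^2\le8r\delta P\vep$. The choice of $\Gamma$ then gives
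\begin{equation}\label{smallV}
4V\le N .
\end{equation}
If $z_r(t_1)=V/2$, apply the modification of Lemma~\ref{lem:double}. It consists in raising $\gamma$ to $(8p+1)\delta\le g$ on a set where $|u|\le P$, so it respects \eqref{history}. It changes $z_r$ by at most $4V\le N$. For $i<r$, by \eqref{flip} and \eqref{travel}, it changes $z_i$ by at most
\[
4V(\ell/p)^{r-i}\le8\vep\,(2r/p)^{r-i}\le N .
\]
So it can be hidden. Whether $z_r(t_1)$ equals $V/2$ or $2V$, we thus reach a history ending with $|z_r|\ge2V$, and we start Step 2 again from there. By \eqref{smallV}, the case $t_1\le t_*$ can occur only finitely many times. Hence (a) or (b) is reached.

\emph{Step 3.} Apply Steps 1 and 2 alternately. If (a) never occurred, we would obtain a trajectory on $\R_+$ with $\varphi\equiv0$, $\gamma\in[\delta,g]$ and $\limsup|u|\ge P$. This contradicts \eqref{weak}.
\end{proof}

Suppose that $\chi(g)=\infty$ for some $g$. Then $[\delta,g]$ is contained in an interval of $\G$ for every $\delta\in(0,g)$. A $(\delta,g)$-history remains a history when $\delta$ is decreased. We can therefore apply Lemma~\ref{lem:force} successively with $\vep=1,2,\dots$ and with smaller and smaller $\delta$. This produces a trajectory on $\R_+$ along which $z$ is unbounded and $(g-\gamma)|u|\le gP$ a.e. Its input gain need not be bounded away from zero. However,
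\[
\dot z_r=\gamma u=\tilde\varphi+gu,\qquad \tilde\varphi:=(\gamma-g)u,\qquad|\tilde\varphi|\le gP\ \text{ a.e.}
\]
After changing $\tilde\varphi$ on a null set, the same $z,u,n$ thus form a trajectory with the constant input gain $g$ and with $\bar\varphi=gP$. A $\G$-controller keeps such a trajectory bounded. This contradiction proves necessity in $(i)$.

Suppose now that $\chi$ is unbounded on $(0,1]$, and let $\vep>0$. Take the constant $\Gamma$ associated with $2\vep$. Some interval of $\G$ contains an interval $[\delta,g]$ with $g\le1$ and $\delta\le g/\Gamma$. Repeated use of Lemma~\ref{lem:force} with these fixed values gives a trajectory with $\varphi\equiv0$, $\gamma\in[\delta,g]$ and $\limsup|z|\ge2\vep$. This proves necessity in $(ii)$.

\medskip
\emph{2) Sufficiency in $(ii)$.} Let $\chi\le R$ on $(0,1]$. Every interval of $\G$ then satisfies
\begin{equation}\label{gm}
\gamma_m\ge\min(\gamma_M,1)/R ,
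\end{equation}
and in particular $\chi$ is finite everywhere. Put $m_0=\eta K_0/(8R)$ and take $N\le\min(1,2^{-2r-2}m_0)$. We construct a $\G$-controller which satisfies \eqref{strong} and $\limsup|z|\le CN^{1/r}$, where $C$ denotes constants depending only on $r,R,\eta,K_0$.

\emph{First phase.} Run the controller of Section~\ref{sec:ctrl} on the first coordinate of $y$. Write $y^{[r]}$ for the last coordinate of $y$. End this phase at the first sampling instant after the initialization at which one of the following is observed:
\begin{itemize}
\item $N\ge K_0\mu^r$;
\item $|y^{[r]}(t)-y^{[r]}(t')|>2N+K_0|t-t'|$ for two past times between which $|u|$ was at most the current value of $K$.
\end{itemize}
If the phase never ends, then $\chi$ is only evaluated on $(0,1]$, so $q\le C$. The proof of Theorem~\ref{th:upper} gives \eqref{strong} and $\limsup|z_1|\le CN$. Moreover, the oscillation of $z_r$ on late intervals of length $h=N^{1/r}$ is at most $4N+K_0h\le(4+K_0)h$. Then \eqref{interp} with $\Pi=0$ gives $\limsup|z|\le CN^{1/r}$.

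If the phase ends, let $K_1$ be the value of $K$ at that time. It satisfies \eqref{Kbound}. Either observation implies $\gamma_M(K_1+\rho)\ge K_0$, the first one through Lemma~\ref{lem:inv}. For $K\ge\max(K_1,\theta\rho)$, we thus have $K\min(\gamma_M,1)\ge K_0/2$, and \eqref{gm} gives
\begin{equation}\label{m0}
\gamma_m(K-\rho)\ge\gamma_m\eta K/4\ge m_0 .
\end{equation}

\emph{Second phase.} For $x\in\R^r$, define
\[
\xi_j(x)=\sum_{l=0}^j\binom jl x_{l+1}\quad(0\le j<r),\qquad s=\xi_{r-1},\qquad\|x\|=\max_j|\xi_j(x)| .
\]
This is a norm, and $\|n\|\le\lambda:=2^{r-1}N$. Along solutions, $\xi_j(z)=(1+d/dt)^jz_1$. As in \eqref{incr}, we get
\begin{equation}\label{cascade}
\dot\xi_j=\xi_{j+1}-\xi_j\quad(j<r-1),\qquad\dot s=\varphi+\gamma u+w,\qquad|w|\le2^r\|z\| .
\end{equation}
The controller has two modes. It starts in the reaching mode, with $K=K_1$.
\begin{itemize}
\item \emph{Reaching:} $u=-(1+t)s(y)$. Pass to the holding mode at the first later integer time at which $\|y\|\le3\lambda$.
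\item \emph{Holding:} $u=-K\operatorname{sat}(s(y)/\lambda)$, where $\operatorname{sat}$ is the projection on $[-1,1]$. At each integer time, if $\|y\|$ has exceeded $5\lambda$ since this mode was entered, multiply $K$ by $\theta$ and return to the reaching mode.
\end{itemize}
In both modes the closed loop is globally Lipschitz in $z$ on bounded time intervals, so the controller is complete.

Each reaching mode ends. Suppose that one does not. When $\|z\|=|\xi_j|$ with $j<r-1$, \eqref{cascade} gives $d|\xi_j|/dt\le0$. When $\|z\|=|s|\ge2\lambda$, it gives
\[
d|s|/dt\le\bar\varphi+2^r|s|-\gamma_m(1+t)|s|/2 ,
\]
which is negative for large $t$. Hence $z$, and with it $w$, is bounded. For any $\zeta>0$, it follows that $d|s|/dt\le-1$ when $|s|\ge\lambda+\zeta$ and $t$ is large. Thus $\limsup|s|\le\lambda$, and \eqref{cascade} gives $\limsup\|z\|\le\lambda$. So $\|y\|\le3\lambda$ eventually, a contradiction.

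A holding mode with $K\ge\theta\rho$ never ends. It begins with $\|z\|\le4\lambda$. Where $|s|\ge2\lambda$ and $\|z\|\le8\lambda$, \eqref{m0} gives $d|s|/dt\le-m_0+2^{r+3}\lambda\le0$. As long as $\|z\|\le8\lambda$, we therefore have $|s|\le4\lambda$, and then $\|z\|\le4\lambda$ by \eqref{cascade}. By continuity, $\|z\|\le4\lambda$ and $\|y\|\le5\lambda$ forever.

Consequently $K$ is increased only when $K<\theta\rho$, so \eqref{Kbound} persists and some holding mode lasts forever. In that mode $|u|\le K$ and $\|z\|\le6\lambda$. This gives \eqref{strong} and $\limsup|z|\le CN^{1/r}$. \hfill$\square$

\section{Examples and Limiting Cases}

\subsection{First order systems and exact measurements}

Both hypotheses $r\ge2$ and $N>0$ are needed for the negative results. For $r=1$, the term $w$ in \eqref{cascade} vanishes and \eqref{m0} is not needed. The second phase above, started with $K=K_0$, then gives \eqref{strong} and $\limsup|z_1|\le6N$ with no knowledge of the bounds.

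For $N=0$ and any $r$, use the reaching law $u=-(1+t)s(z)$ forever. The argument above applies with every $\lambda>0$, so $z$ and $w$ tend to zero. Moreover,
\[
\dot u=-s-(1+t)\gamma\big(u+(\varphi+w)/\gamma\big),
\]
which gives $\limsup|u|\le\rho$. Again no bound is used.

\subsection{Higher order systems}

Let $r\ge2$. The following families show that the three conditions of Theorem~\ref{th:main} are distinct.

\begin{center}
\begin{tabular}{l|c|ccc}
Prior knowledge & $\chi(g)$ & $(i)$ & $(ii)$ & $(iii)$\\\hline
none & $\infty$ & no & no & no\\
$\gamma_M\le1$ and $\gamma_m\ge\gamma_M^2$ & $\max(1,1/g)$ & yes & no & no\\
$\gamma_m\ge1$ & $\max(1,g)$ & yes & yes & no\\
$\gamma_M/\gamma_m\le R$ & $R$ & yes & yes & yes
\end{tabular}
\end{center}

Knowing both $\bar\varphi>0$ and $\gamma_M$ does not remove the obstruction if $\gamma_m$ remains arbitrary. Indeed, the proof of necessity in $(i)$ can then be run with $g=\min(\gamma_M,\bar\varphi/P)$.

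Without prior knowledge, the unavoidable overestimation can be made to grow as slowly as one wishes with $\gamma_M/\gamma_m$. Choose any increasing sequence $R_j\to\infty$ with $R_0\ge1$. In \eqref{param}, replace $\chi$ by $R_j$ after $j$ failures of the decay test. Let $j_*$ be the first index with $R_{j_*}\ge\gamma_M/\gamma_m$. Lemma~\ref{lem:inv} is unchanged, and Lemma~\ref{lem:decay} holds for $j\ge j_*$. So $z$ is bounded, and $|u|\le\max\big(\theta^{j_*}K_0,(1+\eta)\rho\big)$ for large $t$.

\section{Conclusions}

For perturbed chains of at least two integrators, using no bounds and avoiding overestimation are incompatible under any positive level of worst-case measurement noise. The function $\chi$ describes exactly the knowledge of the input gain which restores boundedness or a prescribed accuracy, and no bound on the additive perturbation is needed. For output feedback, the best output accuracy is of order $N(R/\eta)^{r-1}$ when $\eta\le1$, and adaptation costs only a factor depending on $r$. The constants have not been optimized, and the transient control is not limited. The negative results use input gains and noises which may vary arbitrarily fast, so they do not cover models in which a bound on their rate of variation is imposed.

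\end{document}
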